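\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\Di}{\mathbb{D}_{int}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{0}}

\title{Mapping Poisson processes from bounded convex shapes to the sphere:
a proof along meridians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point patterns on a convex surface can be tested for complete spatial
randomness after projecting them radially onto the unit sphere. The method
rests on a theorem of Ward, Cohen and Adams, which states that the projection
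of a Poisson process is Poisson and gives its intensity function. Here, we
give a short proof of this theorem for every bounded convex shape in three
dimensions, smooth or not. Since the projection preserves longitude, the
intensity can be found by differentiating one function of one variable and
applying the fundamental theorem of calculus along each meridian. No series
expansion of the Poisson distribution is needed, and no change of variables
theorem is applied to the projection. The resulting formula is illustrated on
cubes and ellipsoids.
\end{abstract}

\section{Introduction}\label{sec:intro}

Functional summary statistics for a point pattern rely on symmetries of the
space in which it is observed. On the unit sphere $\Sp$ these are supplied by
rotations \cite{Lawrence2016,Moller2016}, but a general convex surface
$\D\subset\R^3$, such as the membrane of a bacterium, may have none. Ward,
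Cohen and Adams \cite{Ward2021} therefore move the pattern to $\Sp$ by the map
$f(\bx)=\bx/\|\bx\|$. Their main theorem \cite[Theorem 2]{Ward2021} shows that
a Poisson process remains Poisson and gives the new intensity function, on
which their summary statistics and test are built. The approach was later
extended to marked processes in \cite{Ward2024}.

The proof in \cite{Ward2021} expands the distribution of the process, on each
piece of a partition of $\D$, as a series of multiple integrals. It changes
variables three times in every term and then multiplies the series together.
A shorter proof can be assembled from known results. The Mapping Theorem
\cite{Kingman1993} reduces the problem to comparing area on $\D$ with area on
$\Sp$, and this comparison is the classical formula for solid angle. Versions
of it for arbitrary convex bodies are used by \cite{Huang2016} and
\cite{Boroczky2019}, and it is equivalent to the formula for the density of
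the cone measure in \cite{Naor2003}. On this route the work lies in computing
the Jacobian of $f$ on the tangent planes of $\D$, as in
\cite[Lemma 1]{Bushling2023}, and in the change of variables theorem for
Lipschitz maps between surfaces (the area formula), which is applied to $f$ as
in \cite[Equation (21) and Lemma 2.1]{Boroczky2019}.

We replace both of these steps by calculus in one variable. The map $f$ changes
neither the longitude nor the colatitude $\varphi$ of a point. In polar
coordinates the claimed element of solid angle is exactly the derivative of
$-\cos\varphi$ along a meridian. Its integral over a sector can thus be read
off from the end points, whatever the shape of $\D$, and sectors determine the
measure. The solid angle formula is not new, and our probabilistic step is the
usual proof of the Mapping Theorem for finite processes. Measuring spherical
area by longitude and height goes back to Archimedes, and slicing a convex
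surface about an axis is a familiar device (see for example
\cite{Plakhov2018}). Our contribution is the proof obtained by combining these
ideas.

Section \ref{sec:prelim} fixes notation and states the problem. Section
\ref{sec:map} presents the solid angle formula and the theorem, Section
\ref{sec:examples} works through two examples, and Section
\ref{sec:discussion} concludes. Complete proofs are in Appendix
\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

This section collects the definitions and the standard facts that we use.

\subsection{Notation}

Let $\Di\subset\R^3$ be a bounded open convex set containing the origin, and
let $\D$ be its boundary. Fix $0<\delta<R$ such that $\Di$ contains the open
ball of radius $\delta$ about the origin and $\|\bx\|<R$ on $\D$. For
$\bx=(x_1,x_2,x_3)^T$ we write $\bp=(x_1,x_2)^T$ and $r=\|\bx\|$. The
\emph{longitude} $\theta\in[0,2\pi)$ of $\bx$ is the polar angle of $\bp$
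(zero if $\bp=\bz$), and its \emph{colatitude} $\varphi\in[0,\pi]$ is given by
$\cos\varphi=x_3/r$. All sets and functions are Borel.

We denote surface measure on $\D$ and $\Sp$ by $\lambda_{\D}$ and
$\lambda_{\Sp}$. Where $\D$ has a tangent plane at $\bx$, let $h(\bx)$ be the
distance of that plane from the origin. Neither surface measure nor $h$
depends on the choice of orthonormal axes. On a part of $\D$ written as a
graph $x_3=G(\bp)$, a unit normal is $(-\nabla G,1)/l$ with
$l=(1+\|\nabla G\|^2)^{1/2}$, and we have the usual formulae
\begin{equation}\label{eq:graph}
\lambda_{\D}(d\bx)=l\,d\bp,\qquad h\,l=|G-\bp\cdot\nabla G|.
\end{equation}
The only fact we quote from convex analysis is that a finite concave function
on an open convex set is locally Lipschitz and differentiable almost everywhere
\cite[Theorems 10.4 and 25.5]{Rockafellar1970}.

Let $\rho:\D\to[0,\infty)$ be integrable and put
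$\mu(A)=\int_A\rho\,d\lambda_{\D}$. As in \cite{Ward2021}, a \emph{Poisson
process} with intensity function $\rho$ consists of
$N\sim\text{Poisson}(\mu(\D))$ events which, given $N$, are independent with
distribution $\mu/\mu(\D)$. It is empty if $\mu(\D)=0$. The definition on $\Sp$
is the same.

\subsection{Statement of the problem}

In \cite{Ward2021} the surface is partitioned into pieces $\D_1,\dots,\D_n$,
and the equation $g_i(\bx)=0$ of $\D_i$ is solved as $x_3=\tilde g_i(\bp)$. It
is implicit there that the partial derivatives of $\tilde g_i$ exist and give
the slopes of the tangent plane at almost every point of $\D_i$, and we read
the hypothesis in the same way.\footnote{However irregular $\D_i$ is, it is
enough that $\tilde g_i$ be differentiable at $\bp$ for almost every
$\bx\in\D_i$. Indeed $x_3-\tilde g_i(\bp)$ vanishes on $\D_i$, so in any of the
graph charts of Appendix \ref{app:proofs} its gradient vanishes at almost every
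density point of $\D_i$.} The task is the following.

\begin{quote}
Given a Poisson process $X$ on $\D$, show that $f(X)=\{\bx/\|\bx\|:\bx\in X\}$
is a Poisson process on $\Sp$, and express its intensity function in terms of
$\rho$ and $\tilde g_1,\dots,\tilde g_n$.
\end{quote}

\section{Mapping a Poisson process from $\D$ to $\Sp$}\label{sec:map}

We begin with the geometry. Lemma \ref{lem:angle} gives the solid angle that a
part of $\D$ subtends at the origin.

\begin{lemma}\label{lem:angle}
The map $f:\D\to\Sp$ is a homeomorphism, $h$ is defined and positive
$\lambda_{\D}$-almost everywhere, and for every $B\subseteq\Sp$,
\begin{equation}\label{eq:angle}
\lambda_{\Sp}(B)=\int_{f^{-1}(B)}\frac{h(\bx)}{\|\bx\|^3}\,\lambda_{\D}(d\bx).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lemma}.
\end{proof}

In particular $f$ sends null sets to null sets. Dividing $\rho$ by the density
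in (\ref{eq:angle}) gives the intensity of the mapped process. We state this
first without coordinates and then in the form of \cite[Theorem 2]{Ward2021}.

\begin{thm}\label{thm:main}
Let $X$ be a Poisson process on $\D$ with intensity function $\rho$. Then
$Y=f(X)$ is a Poisson process on $\Sp$ with intensity function
\begin{equation}\label{eq:intrinsic}
\rho^*(\by)=\rho(\bx)\,\frac{\|\bx\|^3}{h(\bx)},\qquad \bx=f^{-1}(\by).
\end{equation}
For each piece $\D_i$ and almost every $\by\in f(\D_i)$, this equals
\begin{equation}\label{eq:pieces}
\rho^*(\by)=\rho(\bx)\,l_i(\bx)\,|J_{(i,f^*)}(\by)|\sqrt{1-y_1^2-y_2^2},
\end{equation}
where $l_i=(1+\|\nabla\tilde g_i\|^2)^{1/2}$ and, writing
$\partial_j=\partial/\partial x_j$,
\begin{equation*}
\frac{1}{J_{(i,f^*)}(\by)}=\frac{\det M_i}{\|\bx\|^6},\qquad
M_i=\begin{pmatrix}
x_2^2+\tilde g_i^2-x_1\tilde g_i\,\partial_1\tilde g_i &
-x_1(x_2+\tilde g_i\,\partial_2\tilde g_i)\\
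-x_2(x_1+\tilde g_i\,\partial_1\tilde g_i) &
x_1^2+\tilde g_i^2-x_2\tilde g_i\,\partial_2\tilde g_i
\end{pmatrix}.
\end{equation*}
\end{thm}
\begin{proof}
See Appendix \ref{app:thm}.
\end{proof}

\begin{rmk}
The Jacobian is printed without an absolute value in the arXiv version of
\cite{Ward2021}, but must be read with one. For example, on the upper half of
the unit sphere centred at $(0,0,-1/2)^T$, Equation (\ref{eq:det}) shows that
$\det M_i<0$ throughout the band $-1/2<x_3<0$.
\end{rmk}

\begin{rmk}
An intensity function is determined only almost everywhere, so nothing is lost
by excluding null sets. Formula (\ref{eq:intrinsic}) requires no partition. It
also covers vertical faces, for which the coordinates must be permuted before
(\ref{eq:pieces}) can be used.
\end{rmk}

\section{Examples}\label{sec:examples}

We apply (\ref{eq:intrinsic}) to the two shapes considered by \cite{Ward2021},
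with $\rho$ constant.

\subsection{Cube}

On the surface of $[-a,a]^3$ we have $h=a$ and
$\|f^{-1}(\by)\|=a/\max_j|y_j|$. Hence one expression serves all six faces,
\begin{equation*}
\rho^*(\by)=\frac{\rho\,a^2}{\max_j|y_j|^3}.
\end{equation*}

\subsection{Ellipsoid}

On the ellipsoid $\sum_jx_j^2/a_j^2=1$ we have
$h(\bx)=(\sum_jx_j^2/a_j^4)^{-1/2}$ and
$\|f^{-1}(\by)\|=(\sum_jy_j^2/a_j^2)^{-1/2}$, so that
\begin{equation*}
\rho^*(\by)=\rho\,\frac{\big(\sum_jy_j^2/a_j^4\big)^{1/2}}
{\big(\sum_jy_j^2/a_j^2\big)^{2}}.
\end{equation*}
This differs from the expression in \cite{Ward2021} because, for this shape,
they rescale the axes instead of projecting radially.

\section{Discussion \& Conclusion}\label{sec:discussion}

We have derived the main theorem of \cite{Ward2021} from the single derivative
(\ref{eq:key}). Edges and corners need no separate treatment, because the
fundamental theorem of calculus holds for Lipschitz functions. The partition
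and the determinant play no part in finding the intensity, and enter only to
confirm that (\ref{eq:intrinsic}) agrees with (\ref{eq:pieces}). Finally, the
calculation (\ref{eq:push}) does not use the Poisson assumption, so
(\ref{eq:intrinsic}) also gives the mapped intensity of regular and cluster
processes on $\D$.

\appendix

\section{Invariance of Poisson processes under radial projection}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:angle}}\label{app:lemma}

\paragraph{Half-lines.}
Let $\ba\in\Di$, $\bx\in\D$ and $0\le t<1$. If $\bb\in\Di$ is close enough to
$\bx$, then $\ba'=\ba+t(\bx-\bb)/(1-t)$ lies in $\Di$, and hence so does
$(1-t)\ba+t\bx=(1-t)\ba'+t\bb$. A half-line from $\ba$ therefore meets $\D$ at
most once, and by boundedness exactly once. Taking $\ba=\bz$ shows that $f$ is
a continuous bijection between compact sets, and so a homeomorphism.

\paragraph{The derivative along a meridian.}
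Take any point of $\Sp$ as the north pole. The upward half-lines from the
points $(\bp,0)$, $\|\bp\|<\delta$, show that
\begin{equation*}
C=\{\bx\in\D:\|\bp\|<\delta,\ x_3>0\}
\end{equation*}
is the graph of a positive function $G$ on the disc $\|\bp\|<\delta$. It is
concave because $\Di$ is convex. Write $\bp=s(\cos\theta,\sin\theta)^T$ and,
for fixed $\theta$, put $z(s)=G(\bp)$. Wherever $z'$ exists, concavity gives
$z-sz'\ge z(0)>0$, and
\begin{equation}\label{eq:key}
-\frac{\partial\cos\varphi}{\partial s}
=-\frac{d}{ds}\,\frac{z}{\sqrt{s^2+z^2}}
=\frac{s\,(z-sz')}{r^3}.
\end{equation}
Since $\cos\varphi$ is locally Lipschitz in $s\in[0,\delta)$, it is the
integral of its derivative, and it decreases strictly from the value $1$ at
$s=0$.

Wherever $G$ is differentiable we have $sz'=\bp\cdot\nabla G$, so
(\ref{eq:graph}) gives $hl=z-sz'>0$. Thus $h$ is defined and positive almost
everywhere on $C$. The same holds on $\D$, which is covered by finitely many
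of the relatively open sets $C$ as the pole varies. Substituting
$d\bp=s\,ds\,d\theta$ in (\ref{eq:graph}) and using (\ref{eq:key}), we obtain
on $C$
\begin{equation}\label{eq:exact}
\frac{h}{r^3}\,\lambda_{\D}(d\bx)
=-\frac{\partial\cos\varphi}{\partial s}\,ds\,d\theta.
\end{equation}

\paragraph{Sectors.}
Let $\alpha_0=\arcsin(\delta/R)$ and consider the sectors
\begin{equation*}
S_{\alpha,\beta}=\{\by\in\Sp:\varphi\le\alpha,\ \theta\le\beta\},\qquad
0\le\alpha\le\alpha_0,\quad 0\le\beta\le2\pi.
\end{equation*}
A point of $\D$ with $\varphi\le\alpha_0$ has $x_3>0$ and
$\|\bp\|=r\sin\varphi<\delta$, so it lies in $C$. Let $s_\alpha(\theta)$ be the
value of $s$ at the point of $\D$ in the direction with colatitude $\alpha$ and
longitude $\theta$. As $f$ preserves both angles and $\varphi$ increases with
$s$, the set $f^{-1}(S_{\alpha,\beta})$ is the part of $C$ with
$\theta\le\beta$ and $s\le s_\alpha(\theta)$. By (\ref{eq:exact}),
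\begin{equation*}
\int_{f^{-1}(S_{\alpha,\beta})}\frac{h}{r^3}\,d\lambda_{\D}
=\int_0^\beta\!\int_0^{s_\alpha(\theta)}
-\frac{\partial\cos\varphi}{\partial s}\,ds\,d\theta
=\beta\,(1-\cos\alpha)=\lambda_{\Sp}(S_{\alpha,\beta}).
\end{equation*}
Both sides of (\ref{eq:angle}) are measures in $B$. The sectors are closed
under intersection, include the spherical cap $S_{\alpha_0,2\pi}$, and generate
its Borel sets, so the two measures agree on this cap. The pole was arbitrary
and finitely many such caps cover $\Sp$, which proves (\ref{eq:angle}). \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

Define $\rho^*$ by (\ref{eq:intrinsic}). By Lemma \ref{lem:angle},
$\lambda_{\Sp}$ is the image under $f$ of the measure
$hr^{-3}\,d\lambda_{\D}$, so for every $B\subseteq\Sp$,
\begin{equation}\label{eq:push}
\int_B\rho^*\,d\lambda_{\Sp}
=\int_{f^{-1}(B)}\frac{\rho\,r^3}{h}\cdot\frac{h}{r^3}\,d\lambda_{\D}
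=\mu(f^{-1}(B)).
\end{equation}
In particular $\rho^*$ has integral $\mu(\D)$, which we may assume is positive.
Since $f$ is injective, $Y$ has the same number
$N\sim\text{Poisson}(\mu(\D))$ of events as $X$. Given $N$ they are
independent, and by (\ref{eq:push}) each has density $\rho^*/\mu(\D)$. By
definition, $Y$ is a Poisson process with intensity function $\rho^*$.

It remains to check (\ref{eq:pieces}). We have $M_i=r^2I-\bp\bq^T$ with
$\bq=\bp+x_3\nabla\tilde g_i$. The matrix $\bp\bq^T$ has determinant zero and
trace $\bp\cdot\bq$, so
\begin{equation}\label{eq:det}
\det M_i=r^2(r^2-\bp\cdot\bq)=r^2x_3\,(\tilde g_i-\bp\cdot\nabla\tilde g_i).
\end{equation}
By (\ref{eq:graph}), $|\det M_i|=r^2|x_3|\,h\,l_i$ almost everywhere on $\D_i$.
The image of the exceptional set is null by (\ref{eq:angle}), and so is the
equator $y_3=0$. At almost every $\by\in f(\D_i)$ we therefore have
\begin{equation*}
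l_i\,|J_{(i,f^*)}(\by)|\sqrt{1-y_1^2-y_2^2}
=l_i\cdot\frac{r^4}{|x_3|\,h\,l_i}\cdot\frac{|x_3|}{r}=\frac{r^3}{h},
\end{equation*}
and (\ref{eq:pieces}) agrees with (\ref{eq:intrinsic}). \qed

\begin{thebibliography}{99}

\bibitem{Lawrence2016}
T. Lawrence, A. Baddeley, R. K. Milne and G. Nair.
Point pattern analysis on a region of a sphere.
\emph{Stat}, 5:144--157, 2016.

\bibitem{Moller2016}
J. M{\o}ller and E. Rubak.
Functional summary statistics for point processes on the sphere with an
application to determinantal point processes.
\emph{Spatial Statistics}, 18:4--23, 2016.

\bibitem{Ward2021}
S. Ward, E. A. K. Cohen and N. Adams.
Testing for complete spatial randomness on three dimensional bounded convex
shapes. \emph{Spatial Statistics}, 41:100489, 2021.
Numbering follows arXiv:2002.03674 (February 2020).

\bibitem{Ward2024}
S. Ward, E. A. K. Cohen and N. M. Adams.
Functional summary statistics and testing for independence in marked point
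processes on the surface of three dimensional convex shapes.
arXiv:2410.01063, 2024.

\bibitem{Kingman1993}
J. F. C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.

\bibitem{Huang2016}
Y. Huang, E. Lutwak, D. Yang and G. Zhang.
Geometric measures in the dual Brunn--Minkowski theory and their associated
Minkowski problems. \emph{Acta Mathematica}, 216:325--388, 2016.

\bibitem{Boroczky2019}
K. J. B\"or\"oczky and F. Fodor.
The $L_p$ dual Minkowski problem for $p>1$ and $q>0$.
\emph{Journal of Differential Equations}, 266:7980--8033, 2019.
Numbering follows arXiv:1802.00933.

\bibitem{Naor2003}
A. Naor and D. Romik.
Projecting the surface measure of the sphere of $\ell_p^n$.
\emph{Annales de l'I.H.P. Probabilit\'es et Statistiques}, 39(2):241--261, 2003.

\bibitem{Bushling2023}
R. E. G. Bushling.
A singular integral identity for surface measure. arXiv:2304.04930, 2023.

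\bibitem{Plakhov2018}
A. Plakhov.
Local properties of the surface measure of convex bodies.
arXiv:1805.11055, 2018.

\bibitem{Rockafellar1970}
R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
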